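\documentclass{article}

\usepackage[hmargin=3.5cm,vmargin=3.5cm,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LPoA}{\textsf{LPoA}}
\newcommand{\SPoA}{\textsf{SPoA}}
\newcommand{\PoA}{\textsf{PoA}}

\title{\bfseries Lookahead Without Ties Is Stable in Symmetric\\ Series-Parallel Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $k$-lookahead outcome of a congestion game, the players arrive one by one and each performs $k$ levels of backward induction. Groenland and Sch\"afer proved that these outcomes are the Nash equilibria when the game is symmetric and generic and the network is extension-parallel. We extend stability to all series-parallel networks. If the game is symmetric and an arriving player always has a unique currently cheapest path, then every lookahead outcome is a global minimum of Rosenthal's potential, and hence a Nash equilibrium. This holds even if the players look ahead by different amounts. In such games the social cost does not depend on the lookahead, the worst-case lookahead price of anarchy for affine delays is $4/3$, and a subgame-perfect outcome can be computed in polynomial time.

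The class of networks is best possible for limited lookahead. Fix $1\le k<n$ and a common action set in which no action contains another. Then the $k$-lookahead outcomes of all generic $n$-player games are stable if and only if the actions are the paths of a series-parallel graph. An assumption on ties is needed too: without one, the worst-case $k$-lookahead price of anarchy on series-parallel networks with affine delays is $\Theta(k)$.
\end{abstract}

\section{Introduction}

Two couriers have to get from $o$ to $d$ in the network below. The ferry $m$ takes 8 minutes. The road has two legs, and each leg has a narrow shortcut ($r$ and $t$) that takes 1 minute for a single courier and 10 minutes if both use it. The detours $s$ and $u$ always take 4 and 5 minutes, respectively.

\begin{center}
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.5pt}]
\node[v,label=left:$o$] (o) at (0,0) {};
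\node[v] (c) at (2.5,0) {};
\node[v,label=right:$d$] (d) at (5,0) {};
\draw[->,thick] (o) to node[below] {$r$} (c);
\draw[->,thick] (c) to node[below] {$t$} (d);
\draw[->,thick] (o) to[bend left=45] node[above] {$s$} (c);
\draw[->,thick] (c) to[bend left=45] node[above] {$u$} (d);
\draw[->,thick] (o) to[bend right=40] node[below] {$m$} (d);
\end{tikzpicture}
\end{center}

Both $(rt,m)$ and $(ru,st)$ are Nash equilibria, with total travel times 10 and 11. If the couriers choose one after the other, they reach $(rt,m)$, whether or not the first one thinks about the second. So sequential play misses one of the equilibria. The outcome it does reach is \emph{stable} (a Nash equilibrium), and it is the one that minimizes Rosenthal's potential.

Groenland and Sch\"afer \cite{GS} introduced $k$-lookahead outcomes to model such partial anticipation. Their main theorem \cite[Theorem 9]{GS} says that in a generic symmetric game on an \emph{extension-parallel} graph, the $k$-lookahead outcomes are exactly the Nash equilibria, for every $k$. Our network is series-parallel but not extension-parallel. On any such graph their equality can fail, and myopic and farsighted players may even choose different collections of paths \cite[Proposition 10]{GS}.

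This leaves open whether lookahead outcomes on series-parallel graphs are stable for $k\ge2$, and how inefficient they are. The difficulty is that a farsighted player might take a poor path in order to steer later players away from part of it. We show that in the absence of ties this never works. Lookahead can change which paths are used, but it cannot change the load on any arc.

\paragraph{Our model.}
We study symmetric congestion games with non-decreasing delays in the framework of \cite{GS}, with two relaxations. First, each player $i$ has his own lookahead $k_i$; this variant is proposed as future work in \cite{GS}. Second, in place of genericity we only ask that the game is \emph{tie-free}: after any choices of the earlier players, the next player has a unique currently cheapest path.

\paragraph{Our results.}
\begin{enumerate}
\item In a tie-free symmetric game on a series-parallel graph, all lookahead outcomes have the same congestion vector, namely the unique minimizer of the potential (Theorem~\ref{thm:main}). They are therefore stable, and they all have the same total cost and the same maximum cost. This covers subgame-perfect outcomes, which we can compute with $O(n^2)$ shortest path computations. On extension-parallel graphs we recover the theorem of \cite{GS}.

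\item For these games, the worst-case $k$-Lookahead Price of Anarchy for the total cost is $4/3$ with affine delays and $\Theta(p/\log p)$ with polynomial delays of degree $p$, for every $k$ (Corollary~\ref{cor:poa}).

\item If the game has ties, stability and these bounds survive provided that all players break ties by the same additive rule (Theorem~\ref{thm:ties}). With unrestricted tie-breaking, the bound $4/3$ for affine delays becomes $\Theta(k)$ (Theorem~\ref{thm:curse}).

\item The stability result cannot be extended to other networks when $k<n$. More generally, suppose that no action contains another and that the actions are not the paths of a series-parallel graph. Then for all $1\le k<n$ there is a generic symmetric $n$-player game on these actions in which \emph{no} $k$-lookahead outcome is stable (Theorem~\ref{thm:char}). We do not prove a converse for $k=n$.
\end{enumerate}

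\paragraph{Related work.}
The closest work is \cite{GS}, and we keep its plan of first treating full lookahead by induction and then applying the result to truncated games. The argument there uses that the Nash equilibrium is unique up to permutation, which is false in our example. Lemmas~\ref{lem:deter} and~\ref{lem:support} below take its place.

On series-parallel graphs the case $k=1$ was known. Fotakis, Kontogiannis and Spirakis \cite{FKS} proved that greedy best response gives a Nash equilibrium, and \cite[Proposition 16]{GS} shows that it minimizes the potential. Closely related is the theorem of Bein, Brucker and Tamir \cite{BBT} on greedy minimum cost flows. Fotakis \cite{Fot} bounded the social cost of potential minimizers, and our efficiency bounds for tie-free games follow by combining his bound with our main theorem. Arbitrary equilibria on series-parallel graphs are worse: Hao and Michini showed that the worst-case Price of Anarchy is at least $27/19$ for affine delays \cite{HM1} and $\Omega(2^p/p)$ for degree $p$ \cite{HM2}.

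Milchtaich \cite{Mil98} studied the stability of subgame-perfect outcomes in singleton games, and Paes Leme, Syrgkanis and Tardos \cite{PST} introduced the Sequential Price of Anarchy. Correa, de Jong, de Keijzer and Uetz \cite{CJKU} proved that it is unbounded for symmetric games with linear delays on general networks, where computing a subgame-perfect outcome is NP-hard even for two players. Our lower bound in Theorem~\ref{thm:curse} borrows their idea of using ties to punish deviators. Theorem~\ref{thm:char} relies on Gurvich's characterization of read-once functions \cite{Gur,KLNSW}.

\section{Lookahead outcomes}

This section fixes the notation and states our assumption on ties.

\paragraph{Congestion games.}
A \emph{symmetric congestion game} $G$ has players $[n]=\{1,\dots,n\}$, a finite resource set $R$, a common action set $\A\subseteq2^R$ and non-decreasing delays $d_r:\mathbb N\to\mathbb R_{\ge0}$. We identify a set of resources with its incidence vector and compare vectors coordinatewise. An outcome $A\in\A^n$ has \emph{congestion vector} $x(A)=A_1+\dots+A_n$. For $P\le x$ we write $c(P,x)=\sum_{r\in P}d_r(x_r)$, and player $i$ pays $c_i(A)=c(A_i,x(A))$. The outcome is a \emph{Nash equilibrium} if no player can pay less by changing only his own action.

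Rosenthal's potential \cite{Ros} is $\Phi(x)=\sum_{r\in R}\sum_{j=1}^{x_r}d_r(j)$. It satisfies
\begin{equation}\label{eq:pot}
\Phi(z+P)-\Phi(z)=c(P,z+P).
\end{equation}
Hence every outcome of minimum potential is a Nash equilibrium.

If the first $i$ players have produced the congestion vector $z$, the others face the \emph{subgame} $G_z$. It has $n-i$ players, delays $d_r(z_r+\cdot)$ and potential $\Phi(z+\cdot)-\Phi(z)$. For $m\le n$, the \emph{truncation} $G^m$ is the game $G$ with only $m$ players.

\paragraph{Lookahead.}
By symmetry we may number the players in order of arrival; other orders only permute the outcomes. A \emph{subgame-perfect outcome (SPO)} is the outcome of a pure subgame-perfect equilibrium of the game in which each player moves once, after seeing all earlier moves.

\begin{definition}
Let $\kk=(k_1,\dots,k_n)$ be a vector of positive integers and put $m_i=\min\{k_i,n-i+1\}$. For an outcome $A$ let $z^i=A_1+\dots+A_i$, with $z^0=0$. We call $A$ a \textbf{$\kk$-lookahead outcome} if, for every $i$, the action $A_i$ is the first action of some SPO of $(G_{z^{i-1}})^{m_i}$.
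\end{definition}

For $\kk=(k,\dots,k)$ these are the $k$-lookahead outcomes of \cite{GS}. Every SPO is an $n$-lookahead outcome. By a \emph{lookahead outcome} we mean a $\kk$-lookahead outcome for some $\kk$.

\paragraph{Inefficiency.}
The \emph{utilitarian} social cost of $A$ is $SC(A)=\sum_ic_i(A)$ and the \emph{egalitarian} social cost is $W_A=\max_ic_i(A)$. The \emph{$k$-Lookahead Price of Anarchy} $k$-$\LPoA(G)$ is the largest social cost of a $k$-lookahead outcome divided by the optimal social cost, which we take to be positive whenever we form this ratio. Using Nash equilibria or SPOs instead gives $\PoA(G)$ and $\SPoA(G)$. The social cost is utilitarian unless we say otherwise.

\paragraph{Ties.}
In our notation, $G$ is \emph{generic} in the sense of \cite{GS} if $c(P,y+P)\ne c(Q,z+Q)$ whenever $P\ne Q$ are actions and $y,z$ are congestion vectors of the same number $i<n$ of players. We need less.

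\begin{definition}
The game $G$ is \textbf{tie-free} if, for every congestion vector $z$ of fewer than $n$ players, exactly one action $P$ minimizes $c(P,z+P)$.
\end{definition}

Generic games are tie-free. Subgames and truncations of tie-free games are tie-free.

\section{Symmetric games on series-parallel networks}

In a \emph{symmetric network congestion game (SNCG)} the resources are the arcs of a directed graph $\Gamma$ and the actions are its $o,d$-paths, simply called \emph{paths}. A \emph{series-parallel graph (SP-graph)} is built from single arcs by series and parallel compositions. It is \emph{extension-parallel} if this can be done so that one side of every series composition is a single arc.

Let $\Gamma$ be an SP-graph. A \emph{flow} $x$ of \emph{value} $|x|=m$ is a sum of $m$ paths. As $\Gamma$ is acyclic, these are exactly the non-negative integral $o,d$-flows of value $m$. In particular, if $z\le x$ are flows then so is $x-z$. A flow is \emph{$\Phi$-minimal} if it minimizes $\Phi$ among the flows of its value.

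Fix a construction of $\Gamma$ by binary compositions, and call the graphs that occur in it \emph{components}. Two components form a \emph{parallel pair} if they are the two sides of a parallel composition. A \emph{route} of a component $H$ is a directed path in $H$ between its terminals. Every path either has no arc in $H$ or meets $H$ in a route, and no path has arcs in both sides of a parallel pair. We write $x(H)$ for the amount of flow that $x$ sends through $H$.

All we need about SP-graphs is the following exchange property. Its first part is standard; see, e.g., \cite{FKS,Mil06}.

\begin{lemma}\label{lem:exchange}
Let $x$ and $y$ be flows in an SP-graph and let $e$ be an arc.
\begin{enumerate}
\item[(a)] If $x(H)>y(H)$ for a component $H$, then $H$ has a route $Q$ with $x_r>y_r$ for all $r\in Q$.
\item[(b)] If $|x|\le|y|$ and $x_e>y_e$, then there are a parallel pair $H_1,H_2$ with $e\in H_1$ and routes $Q_1$ of $H_1$ and $Q_2$ of $H_2$ such that $x'=x-Q_1+Q_2$ and $y'=y+Q_1-Q_2$ are flows and
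\[
\Phi(x')+\Phi(y')\le\Phi(x)+\Phi(y).
\]
\item[(c)] If $|x|\ge1$ and $x_e=0$, then there are a parallel pair $H_1,H_2$ with $e\in H_1$ and $x(H_1)=0$, and a route $Q_2\le x$ of $H_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use induction on $H$; a single arc is trivial. In a series composition the inequality holds for both sides, and we concatenate their routes. In a parallel composition it holds for at least one side.

(b) The components containing $e$ form a chain from $e$ to $\Gamma$. Let $H_1$ be the largest of them with $x(H_1)>y(H_1)$. Since $H_1\ne\Gamma$, there is a next component $H$ in the chain, and $x(H)\le y(H)$. A series composition carries the same flow as each of its sides. So $H$ consists of $H_1$ in parallel with some $H_2$, and $y(H_2)>x(H_2)$. By (a) there are routes $Q_1$ of $H_1$ and $Q_2$ of $H_2$ with $x>y$ on $Q_1$ and $y>x$ on $Q_2$. They have the same end vertices, so $x'$ and $y'$ are flows. The sum of the potentials changes by
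\[
\sum_{r\in Q_1}\bigl(d_r(y_r+1)-d_r(x_r)\bigr)+\sum_{r\in Q_2}\bigl(d_r(x_r+1)-d_r(y_r)\bigr)\le0.
\]

(c) Let $H_1$ be the largest component containing $e$ with $x(H_1)=0$. As in (b), it forms a parallel pair with a component $H_2$ that has $x(H_2)>0$. Apply (a) to $H_2$ with $y=0$.
\end{proof}

The next lemma describes greedy play. It is essentially known \cite{BBT,GS}, and we include the short proof.

\begin{lemma}\label{lem:chain}
Let $G$ be a tie-free SNCG on an SP-graph. For each $m\in\{0,\dots,n\}$ there is a unique $\Phi$-minimal flow $x^m$ of value $m$, and $x^0\le x^1\le\dots\le x^n$. For $m\ge1$, the path $Z_m=x^m-x^{m-1}$ is the unique minimizer of $c(P,x^{m-1}+P)$.
\end{lemma}
\begin{proof}
Suppose $x\ne y$ are both $\Phi$-minimal of value $m$, say with $x_e>y_e$. Then the flow $x'=x-Q_1+Q_2$ of Lemma~\ref{lem:exchange}(b) is also $\Phi$-minimal. By flow conservation, $Q_1$ extends to a path $P\le x$. Put $z=x-P$ and $P'=P-Q_1+Q_2$. Then $z+P=x$ and $z+P'=x'$. By \eqref{eq:pot}, both $P$ and $P'$ are cheapest paths after $z$, although $G$ is tie-free. This proves uniqueness.

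If $x^{m-1}_e>x^m_e$ for some $e$, apply Lemma~\ref{lem:exchange}(b) to $x=x^{m-1}$ and $y=x^m$. By uniqueness $\Phi(x')>\Phi(x)$ and $\Phi(y')>\Phi(y)$, a contradiction. So $Z_m$ is a flow of value one, that is, a path. The last claim follows from \eqref{eq:pot}.
\end{proof}

\subsection{Stability and inefficiency of tie-free games}

Throughout this subsection $G$ is a tie-free SNCG on an SP-graph, and $x^m$ and $Z_m$ are as in Lemma~\ref{lem:chain}. We first show that a player who commits to a path, however poor, cannot push the load on any of its arcs below the load in $x^n$, provided the others minimize the potential.

\begin{lemma}[No deterrence]\label{lem:deter}
Let $P$ be a path, and let $y$ minimize $\Phi$ among the flows of value $n$ with $y\ge P$. Then $y_r\ge\max\{x^n_r,1\}$ for all $r\in P$.
\end{lemma}
\begin{proof}
Clearly $y\ge1$ on $P$. Suppose that $x^n_e>y_e$ for some $e\in P$, and apply Lemma~\ref{lem:exchange}(b) to $x=x^n$ and $y$. The path $P$ has the arc $e$ in $H_1$, so it has no arc in $H_2$. Hence $y'=y+Q_1-Q_2$ still satisfies $y'\ge P$, which gives $\Phi(y')\ge\Phi(y)$. By uniqueness of $x^n$ we have $\Phi(x')>\Phi(x)$. This contradicts the inequality in Lemma~\ref{lem:exchange}(b).
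\end{proof}

This suggests giving each arc and each set of arcs the \emph{length}
\[
\ell_r=d_r\bigl(\max\{x^n_r,1\}\bigr),\qquad \ell(P)=\sum_{r\in P}\ell_r .
\]
In the situation of Lemma~\ref{lem:deter}, the path $P$ costs at least $\ell(P)$. The next lemma will show that a shortest path attains this bound.

\begin{lemma}\label{lem:support}
Every path $P$ of minimum length satisfies $P\le x^{\max\{n-1,1\}}$. In particular, $P\le x^n$.
\end{lemma}
\begin{proof}
If $n=1$, then $\ell_r=d_r(1)$ for all $r$, so $P=x^1$. Let $n\ge2$ and suppose that $x^{n-1}_e=0$ for some $e\in P$. Put $x=x^n$ if $e\notin Z_n$, and $x=x^{n-1}$ if $e\in Z_n$. In both cases $x_e=0$ and $|x|\ge1$. Take $H_1,H_2,Q_2$ from Lemma~\ref{lem:exchange}(c), and let $Q_1$ be the route in which $P$ meets $H_1$.

The flows $x$ and $x^n$ agree on $H_2$. Indeed, if $e\in Z_n$ then $Z_n$ has an arc in $H_1$ and so has none in $H_2$. As $Q_2\le x$, we get $\ell(Q_2)=c(Q_2,x)$. The flow $x+Q_1-Q_2$ has strictly larger potential than $x$, and $x$ vanishes on $Q_1$. Therefore
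\[
\ell(Q_1)\ge\sum_{r\in Q_1}d_r(1)>c(Q_2,x)=\ell(Q_2).
\]
So the path $P-Q_1+Q_2$ is shorter than $P$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:spo}
In a tie-free SNCG on an SP-graph, every SPO has congestion vector $x^n$. The first actions of the SPOs are exactly the paths of minimum length.
\end{theorem}
\begin{proof}
We use induction on $n$. For a path $P$, the subgame $G_P$ is a tie-free SNCG on the same graph, with $n-1$ players and potential $\Phi(P+\cdot)-\Phi(P)$. By Lemma~\ref{lem:chain} for $G_P$, a unique flow $y^P$ minimizes $\Phi$ among the flows $y\ge P$ of value $n$. If player 1 chooses $P$, then every subgame-perfect continuation ends in $y^P$. This is trivial for $n=1$ and is the induction hypothesis otherwise. So the first actions of the SPOs are exactly the paths that minimize $c(P,y^P)$.

By Lemma~\ref{lem:deter}, $c(P,y^P)\ge\ell(P)$ for every path $P$. If $P$ has minimum length, then $P\le x^n$ by Lemma~\ref{lem:support}. Hence $y^P=x^n$ and $c(P,y^P)=\ell(P)$. Thus the minimizers of $c(P,y^P)$ are the paths of minimum length, and each of them leads to $x^n$.
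\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a tie-free SNCG on an SP-graph, and let $A$ be a $\kk$-lookahead outcome for an arbitrary vector $\kk$. Then $x(A)=x^n$. In particular, $A$ minimizes the potential and is a Nash equilibrium. Moreover,
\[
SC(A)=\sum_{r:\,x^n_r>0}x^n_r\,d_r(x^n_r)\qquad\text{and}\qquad W_A=\Phi(x^n)-\Phi(x^{n-1}).
\]
Hence, for both social costs and every $k$,
\[
k\text{-}\LPoA(G)=1\text{-}\LPoA(G)=\SPoA(G)\le\PoA(G).
\]
\end{theorem}
\begin{proof}
We show by induction that $z^i\le x^{n-1}$ for $i=0,\dots,n-1$. This is clear for $i=0$. Let $1\le i\le n-1$ and assume that $z=z^{i-1}\le x^{n-1}$. Let $v^0\le v^1\le\dots\le v^{n-i+1}$ be the flows given by Lemma~\ref{lem:chain} for the subgame $G_z$. The flow $x^{n-1}-z$ has value $n-i$ and minimizes $\Phi(z+\cdot)$ among such flows, so $v^{n-i}=x^{n-1}-z$. Theorem~\ref{thm:spo} and Lemma~\ref{lem:support}, applied to the game $(G_z)^{m_i}$, give
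\[
A_i\le v^{\max\{m_i-1,1\}}\le v^{n-i}=x^{n-1}-z .
\]
So $z^i=z+A_i\le x^{n-1}$, which completes the induction.

The flows $z^{n-1}\le x^{n-1}$ have the same value and are therefore equal. The last player takes a cheapest path, so $A_n=Z_n$ and $x(A)=x^n$. This also gives the formula for $SC(A)$. Finally, by \eqref{eq:pot},
\[
c_i(A)=\Phi(x^n)-\Phi(x^n-A_i)\le\Phi(x^n)-\Phi(x^{n-1})
\]
for all $i$, with equality for $i=n$.
\end{proof}

To recover \cite[Theorem 9]{GS}, let the graph be extension-parallel. Then every path has an arc that lies on no other path \cite{Mil06}, so $x^n$ determines the outcome up to permutation. Also, every Nash equilibrium is a 1-lookahead outcome for some order \cite[Theorem 6]{GS}. Hence, over all orders, the $\kk$-lookahead outcomes are exactly the Nash equilibria. On SP-graphs the inequality $k$-$\LPoA(G)\le\PoA(G)$ can be strict, as the generic game in the introduction shows. Theorem~\ref{thm:main} is consistent with \cite[Proposition 10]{GS}: the outcomes $(rt,su,ru)$ and $(st,ru,ru)$ found there are two decompositions of one flow.

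The proofs also give an algorithm, and they extend the first-mover advantage of \cite[Theorem 11]{GS} to SP-graphs.

\begin{corollary}
Let $G$ be a tie-free SNCG on an SP-graph.
\begin{enumerate}
\item An SPO, and a $\kk$-lookahead outcome for any given $\kk$, can be found with $O(n^2)$ shortest path computations.
\item Every SPO $B$ satisfies $c_1(B)\le\dots\le c_n(B)$, and $c_1(B)\le c_j(A)$ for every lookahead outcome $A$ and every player $j$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:chain}, $m_i$ shortest path computations give the potential minimizer of $(G_{z^{i-1}})^{m_i}$. By Theorem~\ref{thm:spo}, one more gives $A_i$. For $\kk=(n,\dots,n)$ the result is an SPO, because the proof of Theorem~\ref{thm:spo} shows that a path $P$ of minimum length followed by any SPO of $G_P$ is an SPO of $G$.

For the second part, $c_1(B)=\ell(B_1)\le\ell(A_j)=c_j(A)$. Taking $A=B$ shows that the first player of an SPO pays least. Now apply this to each tail $(B_i,\dots,B_n)$, which is an SPO of its subgame.
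\end{proof}

We turn to the size of the $k$-\LPoA. For a class $\D$ of non-negative non-decreasing functions on $\mathbb R_{\ge0}$, let
\[
\rho(\D)=\Bigl(1-\sup_{f\in\D}\ \sup_{a\ge b\ge0}\frac{b\,(f(a)-f(b))}{a\,f(a)}\Bigr)^{-1},
\]
where $0/0=0$. Fotakis \cite[Lemma 3]{Fot} proved that in an SNCG on an SP-graph with delays in $\D$, every outcome of minimum potential has utilitarian cost at most $\rho(\D)$ times the optimum; see also \cite[Proposition 17]{GS}. For polynomials of degree at most $p\ge1$ with non-negative coefficients, $\rho(\D)$ equals
\[
\rho_p=\bigl(1-p(p+1)^{-(p+1)/p}\bigr)^{-1}.
\]
Here $\rho_1=4/3$, and $\rho_p=\Theta(p/\log p)$ as $p\to\infty$.

\begin{corollary}\label{cor:poa}
Every tie-free SNCG $G$ on an SP-graph with delays in $\D$ satisfies $k$-$\LPoA(G)=\SPoA(G)\le\rho(\D)$ for all $k$. For polynomials of degree at most $p$ with non-negative coefficients, the supremum over these games is exactly $\rho_p$, for every $k$.
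\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and Fotakis's result. For the lower bound we use Pigou's example: two parallel arcs with delays $(j/n)^p$ and $1+1/n$ at load $j$. The first arc is always strictly cheaper, so the game is tie-free and every lookahead outcome costs $n$. As $n\to\infty$, the optimum divided by $n$ tends to $\min_{0\le\lambda\le1}(\lambda^{p+1}+1-\lambda)=1/\rho_p$.
\end{proof}

\subsection{Stability and inefficiency of games with ties}

An \emph{additive tie-breaking rule} is given by weights $\theta_r\ge0$ under which all paths have different total weights. For example, number the arcs $1,\dots,|R|$ and take $\theta_r=2^{-r}$. The rule is \emph{common} if at every step of every backward induction the player takes the lightest of the paths that minimize his cost. Our proof uses perturbation, as do \cite{Mil98} and \cite[Theorem 8]{GS}.

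\begin{theorem}\label{thm:ties}
Let $G$ be any SNCG on an SP-graph.
\begin{enumerate}
\item[(a)] Under a common additive tie-breaking rule, all lookahead outcomes have the same congestion vector, and it is $\Phi$-minimal. So they are Nash equilibria, and for delays in $\D$ they cost at most $\rho(\D)$ times the optimum.
\item[(b)] With unrestricted tie-breaking, every $\Phi$-minimal flow $x$ of value $n$ is the congestion vector of some SPO.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta_r(\cdot)$ be non-negative non-decreasing \emph{secondary delays} under which two different paths never have the same cost, whatever their loads. Let $\Theta$ be their potential, and let $\widetilde G$ be the game with delays $d_r+\varepsilon\theta_r$. There are finitely many flows of value at most $n$. So for small $\varepsilon>0$, path costs and potentials in $\widetilde G$ compare lexicographically: first by $d$, then by $\theta$. It follows that $\widetilde G$ is generic and that its SPOs are SPOs of $G$. By Theorem~\ref{thm:main}, all lookahead outcomes of $\widetilde G$ have the same congestion vector, and it minimizes $(\Phi,\Theta)$ lexicographically.

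For (a), let the secondary delays be the constant weights of the rule. Then backward induction in $\widetilde G$ is backward induction in $G$ under the rule, and the same holds in all truncated subgames.

For (b), number the arcs and let $\theta_r(j)=\one[j>x_r]+2^{-r}/(n+1)$. The fractional part of the secondary cost identifies the path. We have $\Theta(x)<1$. Any other flow $y$ of value $n$ has $y_r>x_r$ for some $r$, so $\Theta(y)\ge1$. Hence $x$ is the lexicographic minimizer.
\end{proof}

If ties may be broken depending on the history, lookahead can be very costly.

\begin{theorem}\label{thm:curse}
Every SNCG $G$ on an SP-graph with delays $d_r(j)=a_rj+b_r$, where $a_r,b_r\ge0$, satisfies $k$-$\LPoA(G)\le2k$. For every positive multiple $n$ of $15$, there is such a game with $n$ players and $\SPoA(G)\ge n/675$. Hence the supremum of the $k$-\LPoA\ over these games is $\Theta(k)$.
\end{theorem}
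\begin{proof}
\emph{Upper bound.} Let $A$ be a $k$-lookahead outcome and let $y^n$ be the flow of an optimal outcome $A^*$. For $i=n,\dots,1$, Lemma~\ref{lem:exchange}(a) gives a path $Q_i$ on which $y^i>z^{i-1}$, and we put $y^{i-1}=y^i-Q_i$. In the SPO that player $i$ computes, he pays at least $c(A_i,z^i)$, and he could have chosen $Q_i$. Hence
\[
c(A_i,z^i)\le\sum_{r\in Q_i}d_r(z^{i-1}_r+k)\le k\sum_{r\in Q_i}d_r(z^{i-1}_r+1)\le k\,c(Q_i,y^i).
\]
Summing over $i$ and using \eqref{eq:pot} gives $\Phi(x(A))\le k\Phi(y^n)$. For affine delays $\Phi\le SC\le2\Phi$, so $SC(A)\le2k\,SC(A^*)$.

\emph{The game for the lower bound.} Write $n=15u$ and $N=5u$. We call the first $N$ players \emph{active} and the last $2N$ \emph{passive}. Let $q=2\cdot N!$ and $\Omega=[q]^N$, and let $\E$ denote the average over $\omega\in\Omega$. The graph is a series of blocks, each consisting of parallel arcs. One \emph{special} block has $2N$ arcs with delay $j$ at load $j$. For each $\omega\in\Omega$ there is an \emph{ordinary} block of $n$ arcs with delay $j/|\Omega|$. So a player pays his load in the special block plus his average load in the ordinary blocks. The optimal social cost is at most $3n$.

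\emph{The passive players.} Fix any actions of the active players, and mark at most one active player. We claim that the remaining subgame has an SPO in which
\begin{itemize}
\item[$(*)$] the special arc of the marked player, if there is one, ends with load at least $2$, and no passive player takes any other arc used by an active player.
\end{itemize}
By Theorem~\ref{thm:ties}(b), it suffices to find a flow of the passive players that satisfies $(*)$ and minimizes the subgame's potential in every block. In an ordinary block, put them on distinct empty arcs. In the special block, the active players occupy $a$ arcs, where $1\le a\le N$. Put one passive player on each of the $2N-a\ge N$ empty arcs, which leaves $a$ players. If the marked player's arc has load $1$, put one of them there. Put the rest on distinct arcs that were empty at first. This uses every available increment of size $1$ in the potential, and otherwise only increments of size $2$, so it is minimal.

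\emph{Punishing an active player.} Let $V_t=2+(t+3)/4$. We prove the following by downward induction on $i\in[N]$.
\begin{itemize}
\item[$(\mathrm P_i)$] After any actions of players $1,\dots,i$, the subgame has an SPO in which player $i$ ends up paying at least $V_{N-i}$.
\end{itemize}
Suppose that $(\mathrm P_j)$ holds for all $i<j\le N$. Then a continuation after player $i$ is an SPO as soon as its passive part is an SPO and every active $j>i$ pays at most $V_{N-j}$. Indeed, answer a first deviation by $j$ with an equilibrium from $(\mathrm P_j)$. Since each player moves only once, the resulting strategies are subgame-perfect.

For $(\mathrm P_N)$, mark player $N$ in $(*)$; he pays at least $3\ge V_0$. Now let $t=N-i\ge1$. Let $h_\omega\ge1$ be the load that players $1,\dots,i$ put on the arc of player $i$ in block $\omega$, and let $h=\E[h_\omega]$. If $h\ge V_t-1$, any SPO will do. So assume that $h<V_t-1$.

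For $i<j\le N$ put $p_j=(N-j)/(2t)$, so that $\sum_jp_j=(t-1)/4$ and $p_jq$ is an integer. Let $I_j\subseteq[q]$ consist of the $p_jq$ values of $\omega_j$ for which the conditional average of $h_\omega$ is smallest, and let $X_j=\one[\omega_j\in I_j]$. The $X_j$ are independent, $\E[X_j]=p_j$, and $\E[X_jh_\omega]\le p_jh$.

Let player $j$ join player $i$ in the ordinary blocks with $X_j=1$, and take an empty arc in all other blocks, including the special one. Let the passive players follow $(*)$ with player $i$ marked. Then player $i$ pays at least $2+h+(t-1)/4\ge V_t$. With $s=N-j<t$, player $j$ pays
\[
2+\E\Bigl[X_j\Bigl(h_\omega+\sum_{j'\ne j}X_{j'}\Bigr)\Bigr]
\le2+p_j\Bigl(h+\frac{t-1}4\Bigr)
\le2+\frac s{2t}\cdot\frac{t+3}2\le V_s .
\]
So this continuation is an SPO, and $(\mathrm P_i)$ follows.

\emph{A costly SPO.} Let the first $u$ players share one arc in each ordinary block. In all other cases let the active players take empty arcs, and let the passive players follow $(*)$ with nobody marked. A player $j\le u$ pays $1+u\le V_{4u}\le V_{N-j}$, and every other active player pays $2\le V_0$. By the criterion above with $i=0$, this is an SPO. It costs at least $u^2$, so $\SPoA(G)\ge u^2/(3n)=n/675$.

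An SPO is a $k$-lookahead outcome for all $k\ge n$. Taking $n=15\lfloor k/15\rfloor$ for $k\ge15$ gives the last claim.
\end{proof}

\section{Extensions to other action sets}

We now ask whether stability extends beyond SP-graphs. Let $\A$ be a \emph{clutter} on $R$, by which we mean a non-empty family of non-empty sets with union $R$, none of which contains another. The simple $o,d$-paths of any network form a clutter on the arcs they use, and so do the bases of a loopless matroid of positive rank. A \emph{transversal} is a set of resources that meets every action.

Gurvich \cite{Gur} proved that a monotone Boolean function is read-once if and only if each minterm and each maxterm share exactly one variable; see \cite{KLNSW} for another proof. Reading \textsc{and} as series composition and \textsc{or} as parallel composition, his theorem takes the following form.

\begin{proposition}[\cite{Gur,KLNSW}]\label{prop:gurvich}
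A clutter $\A$ is the set of paths of an SP-graph if and only if $|S\cap T|=1$ for every $S\in\A$ and every inclusion-minimal transversal $T$.
\end{proposition}

\begin{theorem}\label{thm:char}
Let $\A$ be a clutter and fix $1\le k<n$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\A$ is the set of paths of an SP-graph.
\item[(ii)] In every generic symmetric $n$-player congestion game with action set $\A$, all $k$-lookahead outcomes are Nash equilibria.
\item[(iii)] In every such game, some $k$-lookahead outcome is a Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) implies (iii) because lookahead outcomes exist. Suppose that (i) fails. By Proposition~\ref{prop:gurvich} there are an action $S$ and a minimal transversal $T$ with $|S\cap T|\ge2$. By minimality, for each $g\in T$ there is an action $S_g$ with $S_g\cap T=\{g\}$. Fix $e\in S\cap T$.

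Number the resources $1,\dots,|R|$ so that those of $S$ come last, and let $\theta(P)=\sum_{r\in P}2^{-r}\in(0,1)$ for $P\in\A$. Every action $P\ne S$ contains a resource outside $S$, so $\theta(P)>\theta(S)$. Define $d_r(j)=2^{-r}+b_r(j)$, where
\[
b_r(j)=\begin{cases}
\one[j>k]&\text{if }r=e,\\
\one[j>1]&\text{if }r\in(S\cap T)\setminus\{e\},\\
2&\text{if }r\in T\setminus S,\\
0&\text{if }r\notin T.
\end{cases}
\]
The cost of an action $P$ always has fractional part $\theta(P)$, so this game $G$ is generic.

We first show that player 1 chooses $S$. Suppose he plays $S$ in $G^k$. Each later player of $G^k$ is sure to pay less than $1$ with $S_e$, and would pay more than $1$ with any action that meets $T\setminus\{e\}$. So in a subgame-perfect continuation none of them uses $T\setminus\{e\}$, and player 1 pays $\theta(S)$. Any other action $P$ costs him at least $\theta(P)>\theta(S)$. Hence every $k$-lookahead outcome $A$ of $G$ has $A_1=S$.

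It remains to show that no outcome $A$ with $A_1=S$ is a Nash equilibrium. Let $x=x(A)$. A player who uses a resource of $T\setminus S$ pays more than $2$, and he would pay less than $2$ with $S_e$. So we may assume that every player uses a resource of $S\cap T$. Then either some resource of $(S\cap T)\setminus\{e\}$ has load at least $2$, or $x_e=n>k$. In both cases some $f\in S\cap T$ has $b_f(x_f)=1$. Choose $g\in(S\cap T)\setminus\{f\}$. Player 1 pays more than $1+b_g(x_g)$. If he switches to $S_g$, the load on $g$ is unchanged and he pays $\theta(S_g)+b_g(x_g)$, which is less. So (iii) fails.
\end{proof}

\section{Future work}

The proof of Theorem~\ref{thm:char} needs a player beyond the horizon of player 1. We therefore leave open for which action sets all subgame-perfect outcomes of generic symmetric games are stable. There is also a gap between Theorems~\ref{thm:ties} and~\ref{thm:curse}. We do not know how inefficient lookahead outcomes on SP-graphs can be if each player follows a fixed tie-breaking rule, but the rules differ between players or are not additive.

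\end{document}
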